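\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\LP}{\mathrm{LP}}

\title{Rank-Maximal and All Other Rank-Value Mechanisms Have the Same Equilibrium Outcomes in Generic Large-Capacity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the rank-maximal matching problem when every applicant may falsify her preference list. Rank-maximal, rank-minimizing and fair matchings all maximize a sum of strictly decreasing weights of ranks. We ask how the choice of weights affects the equilibria. In our setting the number $m$ of posts is fixed, and the capacities grow in proportion to the number of applicants, with a constant fraction of places to spare. Lists are strict and complete, an optimal matching is chosen uniformly at random, and applicants maximize expected utility.

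Suppose that the distribution of utilities has a bounded density. We prove that, for almost every vector of capacities, the set of limits of equilibrium outcomes is the same for all weights, and we describe this set explicitly. This holds for exact Bayes--Nash equilibria with i.i.d.\ private utilities. It also holds for approximate equilibria with independent utilities, which include the case of complete information. For strategies that use every list with probability bounded away from zero, we prove an equivalence that needs neither a density nor generic capacities.

The description has two consequences for the generic markets above. Every limit outcome has at least half of the optimal Nash welfare, and this is tight. On the other hand, there are such markets in which the only limit outcome is strictly worse for every applicant than random serial dictatorship. It gives over a fifth of the applicants their last choice, while serial dictatorship gives everybody one of her first three.
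\end{abstract}

\section{Introduction}\label{sec:intro}

We study equilibria of the rank-maximal matching problem. There are $n$ applicants and a set $P$ of $m$ posts with capacities. Each applicant submits a preference list, and a central authority assigns her to a post. The \emph{signature} of a matching records how many applicants receive a post of rank one, of rank two, and so on. A \emph{rank-maximal} matching has the lexicographically largest signature \cite{IKMMP}. Other objectives are also common. A \emph{rank-minimizing} matching has the smallest sum of ranks. A \emph{fair} matching uses the last rank as rarely as possible, then the last but one, and so on \cite{HKMM}. Each of the three maximizes the total weight for suitable weights $w(1)>\dots>w(m)$ of the ranks. Such rules are called \emph{rank-value mechanisms} \cite{Featherstone}.

These mechanisms can be manipulated. Ghosal and Paluch \cite{GP} showed how one applicant can exploit the rank-maximal mechanism, even if she must submit a full list, when all the others are truthful. But the others have the same opportunity, and then the authority optimizes the signature of lists that were written in response to its objective. What do the applicants receive in equilibrium? Does an authority that maximizes the number of first choices deliver more true first choices than one that protects the worst-off?

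We answer these questions for markets with a fixed set of posts and large capacities, as when many students are assigned to a few schools. As in \cite{GP}, a manipulator must submit a full list. We assume that lists are strict, that the authority picks an optimal matching uniformly at random, and that applicants maximize expected utility. All results concern the limit $n\to\infty$, with a constant fraction of places to spare. We make no claim about posts of unit capacity.

\medskip
\noindent\textbf{Our Contribution:} The main result is that in such markets, generically, the objective of the authority has no effect on the set of equilibrium outcomes.

In Section~\ref{sec:lists} we find out what a list yields in a large market. The behaviour of the other applicants determines a \emph{level} for each post. An applicant can secure any post of level greater than one. To have a chance at a post of level one she must rank it first, and she must place no post earlier than its level. The weights matter only for lists that break this last rule, and such a list is never better than securing a single post. This lets us transfer strategies from any rank-value mechanism to any other, asymptotically preserving all lotteries and all gains from deviating, provided that every list is used with probability bounded away from zero (Theorem~\ref{thm:transfer}).

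In Section~\ref{sec:example} we define \emph{level equilibria} by a finite system of market-clearing conditions in which no weights occur. We then solve this system for a family of markets (Theorem~\ref{thm:example}). The only solution is strictly worse for every applicant than random serial dictatorship. Its average true rank exceeds $m/5$, while that of serial dictatorship is at most $3$.

Section~\ref{sec:main} contains the main result (Theorem~\ref{thm:main}). If the utilities have a bounded density, then for almost all capacities and for every rank-value mechanism, the limits of equilibrium outcomes are exactly the outcomes of level equilibria. This is true for exact equilibria when utilities are i.i.d.\ and private. It is true for approximate equilibria whenever utilities are independent, in particular when all preferences are commonly known. Moreover, each level equilibrium gives one strategy that is an approximate equilibrium of all the mechanisms at once.

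In Section~\ref{sec:welfare} we bound the loss. Every level equilibrium has at least half of the optimal Nash welfare, and the factor is tight (Theorems~\ref{thm:welfare} and~\ref{thm:tight}).

\medskip
\noindent\textbf{Previous and related work.}
Combinatorial algorithms for rank-maximal matchings were given in \cite{IKMMP} and, with capacities, in \cite{Paluch}. Manipulation by a single applicant was studied by Nasre \cite{Nasre} for popular matchings and by Ghosal and Paluch \cite{GP} for rank-maximal matchings. We use three ideas from \cite{GP}. Our levels are a large-market counterpart of their critical ranks. Padding a list with posts that come too late to be assigned is the basis of their strategy `min max'. Copying the list of another applicant, which gives our welfare bound, is their strategy `improve best'.

Featherstone \cite{Featherstone} studied rank-value mechanisms as a class and related them to competitive prices. He showed that they are not strategyproof, but that truthfulness is a best response under suitably symmetric beliefs. Nikzad \cite{Nikzad} showed that, for uniformly random preferences, the rank-minimizing mechanism is Bayesian incentive compatible and has bounded average rank. Troyan \cite{Troyan} proved that it is not obviously manipulable. Ortega and Klein \cite{OK} found that on truthful lists it clearly outperforms the standard strategyproof mechanisms. They conjectured that strategic behaviour is unlikely to change its average and maximum rank much, and left the analysis of manipulation open. Theorem~\ref{thm:example} shows that the conjecture does not extend to all markets; it says nothing about their particular instances. We know of no earlier description of the set of equilibrium outcomes of these mechanisms.

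More is known about the Boston mechanism, which processes ranks greedily and never revises an assignment. With strict priorities and complete information, its pure equilibria yield the stable matchings \cite{ES}. Jaramillo, Kay{\i} and Klijn \cite{JKK} determined which rank-priority mechanisms share this property. Abdulkadiro\u{g}lu, Che and Yasuda \cite{ACY} analysed its Bayesian equilibria by an imitation argument. Earlier large-market equivalence theorems, such as \cite{CK,CT}, compare mechanisms on truthful reports. A factor of two for Nash welfare in equilibrium is known for market games with divisible goods \cite{BGM}. Among our tools, dual prices for assignments go back to Shapley and Shubik \cite{SS}, the counting of assignments by entropy to Wilson \cite{Wilson}, and the use of regular values to Debreu \cite{Debreu}.

\section{Background}\label{sec:background}

We write $\Delta(X)$ for the set of probability vectors on a finite set $X$. An element of $\Delta(P)$ is a \emph{lottery}. Besides Kakutani's fixed point theorem and the implicit function theorem, we use the following standard facts.

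\begin{description}
\item[(F1)] A linear program with a finite optimum has a strictly complementary pair of optimal solutions: an inequality is slack in one of them if and only if the corresponding variable of the other is zero \cite[Sect.~7.9]{Schrijver}.
\item[(F2)] For a fixed constraint matrix and objective there is a constant $C$ with the following property. If the optimum is finite for two right-hand sides $b$ and $b'$, then every optimal solution for $b$ is within distance $C\|b-b'\|$ of an optimal solution for $b'$ \cite[Thm.~10.5]{Schrijver}.
\item[(F3)] A locally Lipschitz map $g:\RR^k\to\RR^k$ is differentiable almost everywhere. If $Z$ is measurable and $\int_Z|\det g'|=0$, then $g(Z)$ is a null set (Rademacher's theorem and the area formula \cite[Ch.~3]{EG}).
\end{description}

\subsection{Rank-Value Mechanisms}

Fix the set $P$ of $m\ge2$ posts. A \emph{list} is a bijection $\ell:P\to\{1,\dots,m\}$, where $\ell(q)$ is the rank of $q$. The set of lists is $\LL$. A \emph{matching} $M$ is a map from the applicants to $P$ that respects the capacities, whose sum will always be at least $n$.

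A \emph{weight vector} is a sequence of reals $w(1)>\dots>w(m)$. We extend it by linear interpolation to a strictly decreasing function on $[1,m]$. If each applicant $a$ submits a list $\ell_a$, then a matching is \emph{$w$-optimal} if it maximizes $\sum_a w(\ell_a(M(a)))$. The \emph{mechanism $w$} returns a uniformly random $w$-optimal matching.

The weights $w(r)=-r$ give the rank-minimizing mechanism. The next lemma shows that the two lexicographic objectives are also given by weights that do not depend on $n$.

\begin{lemma}\label{lem:weights}
For $w(r)=(m+1)^{-r}$ the $w$-optimal matchings are the rank-maximal matchings. For $w(r)=-(m+1)^r$ they are the fair matchings.
\end{lemma}

\begin{proof}
For matchings $M$ and $M'$, draw an arc from $M(a)$ to $M'(a)$ for each applicant $a$ on which they differ. The arcs split into simple cycles and simple paths, where each path ends at a post with fewer applicants in $M$ than in $M'$. Each piece moves at most $m$ applicants and can be applied to $M$ on its own. The changes of signature caused by the pieces add up to the total change. So, for each of our objectives, a matching that can be improved can be improved by moving at most $m$ applicants.

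In the change of signature caused by such a move, the positive entries sum to at most $m$ and the negative entries to at least $-m$. For $w(r)=(m+1)^{-r}$, the change of weight therefore has the sign of the first nonzero entry. For $w(r)=-(m+1)^r$, its sign is opposite to that of the last nonzero entry. \qed
\end{proof}

\subsection{Markets and Equilibria}

An applicant has a vector of utilities $v\in V=[0,1]^P$ and values a lottery $x$ at $v\cdot x$.

\begin{definition}
A \emph{market} is a pair $(F,c)$, where $F$ is a probability measure on $V$ and $c\in\RR_{>0}^P$ satisfies $\sum_q c_q>1$. A \emph{sequence of games} for this market has, for infinitely many $n$, a game with $n$ applicants and integer capacities $c^n$, where $c^n/n\to c$. The utility vectors $v_a$ are independent, with commonly known laws $F_{n,a}$ such that $\frac1n\sum_a F_{n,a}\to F$ weakly. Each applicant observes her own vector and submits a list.
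\end{definition}

The games are \emph{i.i.d.}\ if $F_{n,a}=F$ for all $n$ and $a$. Complete information is the case in which every $F_{n,a}$ is a point mass.

A \emph{strategy} of $a$ is a measurable map $\sigma_a:V\to\Delta(\LL)$. Fix a mechanism and a profile of strategies. Let $T_{n,a}(\ell)$ be the lottery that $a$ receives if she submits $\ell$ and the others follow the profile. Her \emph{regret} at $v$ is
\[
\max_{\ell}\, v\cdot T_{n,a}(\ell)\;-\;\sum_{\ell}\sigma_a(v)_\ell\; v\cdot T_{n,a}(\ell).
\]
The profile is an (exact, Bayes--Nash) \emph{equilibrium} if all regrets are almost surely zero. It is \emph{symmetric} if everybody uses the same strategy.

Now let $a$ be a uniformly random applicant. The law of $\ell_a$ is the \emph{list distribution} of the profile, and the law of $(v_a,M(a))$ is its \emph{outcome}. Limits of outcomes are weak limits. A sequence of profiles is an \emph{approximate equilibrium} if the expected regret of $a$ tends to zero. Every sequence of exact equilibria is an approximate equilibrium.

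For a table $T:\LL\to\RR^P$, let $\BR(T)\subseteq\Delta(\LL)$ be the set of vectors $\int\sigma\,dF$, where $\sigma$ is a strategy such that each $\sigma(v)$ is supported on the maximizers of $v\cdot T(\ell)$. The set $\BR(T)$ is nonempty and convex. The correspondence $\BR$ has a closed graph, because integration preserves upper semicontinuity \cite{Aumann}.

\section{Properties of a Preference List and Transfer of Strategies}\label{sec:lists}

We first define levels and prove their combinatorial properties. We then show that they describe what the mechanism does in a large market.

\begin{definition}
A \emph{level function} is a map $\kappa:P\to[1,m]$ such that at least one list $\ell$ satisfies $\ell(q)\ge\kappa(q)$ for all $q$. Such lists are called \emph{patient}. For any list $\ell$ we put
\[
D^w(\ell)=\operatorname*{arg\,max}_{q\in P}\ \bigl[w(\ell(q))-w(\kappa(q))\bigr].
\]
The family $\Adm(\kappa)$ of \emph{admissible sets} consists of the sets $\{q:\ell(q)=\kappa(q)\}$ for patient lists $\ell$, and of the singletons $\{q\}$ with $\kappa(q)>1$.
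\end{definition}

The set $D^w(\ell)$ will be the set of posts that the list $\ell$ can yield. We write $D(\ell)$ when $w$ is clear. The family $\Adm(\kappa)$ does not depend on $w$.

\begin{lemma}\label{lem:key}
Let $\kappa$ be a level function. The following hold for every weight vector $w$.
\begin{enumerate}
\item If $\ell$ is patient, then $D^w(\ell)=\{q:\ell(q)=\kappa(q)\}$. This set contains exactly one post of level $1$, namely the first post of $\ell$.
\item If $\ell$ is not patient, then $D^w(\ell)$ contains no post of level $1$.
\item Let $\kappa(q)>1$, and let $\ell^q$ be obtained from a fixed patient list by moving $q$ to the front. Then $\ell^q$ is not patient and $D^w(\ell^q)=\{q\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference $w(\ell(q))-w(\kappa(q))$ has the sign of $\kappa(q)-\ell(q)$. In a patient list no difference is positive, and the first post $p$ has $1=\ell(p)\ge\kappa(p)\ge1$. This gives the first part. In any other list some difference is positive, which cannot happen at a post of level $1$. Finally, moving $q$ to the front moves no other post forward, so $q$ is the only post of $\ell^q$ with a positive difference. \qed
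\end{proof}

For every $S\in\Adm(\kappa)$ we can thus fix a list $\ell_S$ such that $D^w(\ell_S)=S$ for all $w$. For $z\in\RR_{>0}^P$ and a nonempty set $S\subseteq P$, define the lottery $\pi^z_S$ by
\[
\pi^z_S(q)=\frac{z_q}{\sum_{p\in S}z_p}\quad(q\in S),\qquad \pi^z_S(q)=0\quad(q\notin S).
\]

\begin{corollary}\label{cor:menu}
For all $w$, $z$ and $v$,
\[
\max_{\ell\in\LL}\ v\cdot\pi^z_{D^w(\ell)}=\max_{S\in\Adm(\kappa)}\ v\cdot\pi^z_S .
\]
If only one of the sets $D^w(\ell)$ attains the maximum, then this set is admissible.
\end{corollary}

\begin{proof}
Every admissible set has the form $D^w(\ell)$. If $D^w(\ell)$ is not admissible, then $\ell$ is not patient, and $\pi^z_{D^w(\ell)}$ is a mixture of admissible singletons. \qed
\end{proof}

Next we obtain $\kappa$ and $z$ from the lists of the applicants.

\begin{definition}\label{def:support}
Let $\kappa$ be a level function and $z\in\RR^P_{>0}$. A vector $d\in\Delta(P)$ \emph{clears} $(\kappa,z)$ if
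\begin{enumerate}
\item $d_q\le c_q$ for every post $q$,
\item $z_q\le1$ for every post of the maximum level $\max_p\kappa(p)$, and
\item every post with $d_q<c_q$ has the maximum level and has $z_q=1$.
\end{enumerate}
Posts with $d_q<c_q$ are \emph{vacant} and the others are \emph{full}. The pair $(\kappa,z)$ \emph{supports} $\mu\in\Delta(\LL)$ under $w$ if the vector $\sum_\ell\mu_\ell\,\pi^z_{D^w(\ell)}$ clears it.
\end{definition}

Since $\sum_q c_q>1$, some post is vacant. Let $\LP(\mu,c)$ be the linear program
\[
\max\ \sum_{\ell,q}w(\ell(q))\,x_{\ell q}\quad\text{subject to}\quad \sum_q x_{\ell q}=\mu_\ell,\quad \sum_\ell x_{\ell q}\le c_q,\quad x\ge0,
\]
and let $H(x)=-\sum_{\ell,q}x_{\ell q}\log x_{\ell q}$.

\begin{lemma}\label{lem:support}
For every $w$, every $\mu\in\Delta(\LL)$ has a supporting pair. For any supporting pair, $x^*_{\ell q}=\mu_\ell\,\pi^z_{D(\ell)}(q)$ is the unique maximizer of $H$ among the optimal solutions of $\LP(\mu,c)$.
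\end{lemma}

\begin{proof}
Discard the lists with $\mu_\ell=0$. The dual constraints are $u_\ell+y_q\ge w(\ell(q))$ and $y\ge0$. Take a strictly complementary pair $x^\circ$, $(u,y)$, and let $y_{\max}=\max_q y_q$. There are a post $p$ with $y_p=y_{\max}$ and a list $\ell^\circ$ with $x^\circ_{\ell^\circ p}>0$. Indeed, if $y_{\max}>0$, then $x^\circ$ fills every such $p$, and otherwise any positive entry will do. For every post $q$,
\[
w(\ell^\circ(q))-y_q\ \le\ u_{\ell^\circ}\ =\ w(\ell^\circ(p))-y_{\max}\ \le\ w(1)-y_{\max}.
\]
So $w(1)-y_{\max}+y_q$ lies between $w(\ell^\circ(q))$ and $w(1)$, and it equals $w(\kappa(q))$ for a unique $\kappa(q)\in[1,\ell^\circ(q)]$. This defines a level function $\kappa$. The dual constraint of $(\ell,q)$ is tight exactly when $q\in D(\ell)$. Some capacity is slack, so $\min_q y_q=0$, and the posts with $y_q=0$ are those of the maximum level.

The optimal solutions are the feasible $x$ that vanish off the tight pairs and fill every post with $y_q>0$. Let $x$ maximize $H$ among them. It is positive on all tight pairs, because $x^\circ$ is, and $-t\log t$ has infinite slope at $0$. The Karush--Kuhn--Tucker conditions give $\log x_{\ell q}=\alpha_\ell-\theta_q$ on the tight pairs. For posts with $y_q=0$ they also give $\theta_q\ge0$, with equality if $x$ does not fill $q$. Put $z_q=e^{-\theta_q}$. Then $x_{\ell q}=\mu_\ell\,\pi^z_{D(\ell)}(q)$, and $(\kappa,z)$ supports $\mu$.

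Conversely, let $(\kappa,z)$ be any supporting pair. Put $y_q=w(\kappa(q))-w(\max_p\kappa(p))$ and $u_\ell=\max_q[w(\ell(q))-y_q]$. This dual solution is feasible and complementary to $x^*$, so both are optimal and the optimal solutions are described as above. The point $x^*$ satisfies the Karush--Kuhn--Tucker conditions with $\theta_q=-\log z_q$. Since $H$ is strictly concave, it is the unique maximizer. \qed
\end{proof}

The matrix $x^*$ says nothing about a list with $\mu_\ell=0$, but an applicant may well deviate to such a list. To handle this we need one more notion. Call the sets $D(\ell)$ with $\mu_\ell>0$ \emph{used}, and join two posts by an edge if they lie in a common used set. The supporting pair is \emph{anchored} if every connected component of this graph on $P$ contains a vacant post.

\begin{lemma}\label{lem:limit}
Let $(\kappa,z)$ support $\mu$ under $w$. Consider a sequence of profiles whose list distributions converge to $\mu$. Then under the mechanism $w$,
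\begin{equation}\label{eq:limit}
\max_a\ \bigl\|T_{n,a}(\ell)-\pi^z_{D(\ell)}\bigr\|\longrightarrow0
\end{equation}
for every list with $\mu_\ell>0$. If the pair is anchored, then \eqref{eq:limit} holds for every list.
\end{lemma}

\begin{proof}
Suppose first that the submitted lists are deterministic. Let $N^n$ count the applicants with each list, where $N^n/n\to\mu$, and let $a$ submit $\ell$. Let $X$ be the matrix that counts, for each list and each post, the applicants with that list who are assigned to that post.

\emph{Concentration.} The constraint matrix of $\LP(N^n,c^n)$ is totally unimodular, so the possible values of $X$ are its integral optimal solutions. The value $X$ arises from $\prod_{\ell'} N^n_{\ell'}!\big/\prod_{\ell',q}X_{\ell' q}!$ matchings. By Stirling's formula, its probability is proportional to $\exp(nH(X/n)+O(\log n))$.

By (F2), every limit point of optimal solutions of $\LP(N^n/n,c^n/n)$ is optimal for $\LP(\mu,c)$, and $x^*$ is a limit of such solutions. By total unimodularity, any optimal solution of $\LP(N^n,c^n)$ can be rounded to an integral one, with each entry changing by less than one. So there are possible values $X^n$ with $X^n/n\to x^*$. Fix $\varepsilon>0$. By Lemma~\ref{lem:support} and compactness there is $\delta>0$ such that, for large $n$, every possible value with $\|X/n-x^*\|>\varepsilon$ has $H(X/n)<H(X^n/n)-\delta$. There are only polynomially many values. Hence $X/n\to x^*$ in probability.

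By symmetry, $a$ receives $q$ with probability $\mathbb{E}[X_{\ell q}]/N^n_\ell$. If $\mu_\ell>0$, this tends to $\pi^z_{D(\ell)}(q)$.

\emph{An arbitrary list.} Now let the pair be anchored and let $\ell$ be any list. Let $Y$ be the count matrix of the applicants other than $a$. Call $(p,Y)$ the \emph{state} of a matching that assigns $a$ to $p$. The probability of an optimal state is proportional to $1/\prod_{\ell',q}Y_{\ell' q}!$. Call $Y$ \emph{typical} if $\|Y/n-x^*\|\le\varepsilon_n$, where $\varepsilon_n\to0$ so slowly that $Y$ is typical with probability $1-o(1)$.

Fix posts $p\ne q$. Since the pair is anchored, there is a sequence $p=p_0,p_1,\dots,p_k=q$ of distinct posts in which each step is of one of two kinds:
\begin{itemize}
\item $p_{i-1},p_i\in D(\ell_i)$ for a list $\ell_i$ with $\mu_{\ell_i}>0$, or
\item $p_{i-1}$ and $p_i$ are both vacant.
\end{itemize}
Take a state $(p,Y)$ with $Y$ typical. Move $a$ to $q$ and, for each step of the first kind, move one applicant with the list $\ell_i$ from $p_i$ to $p_{i-1}$. Only the loads of vacant posts change, each by at most one. For large $n$ the required applicants and free places exist, so we obtain a state $(q,Y')$. The map $Y\mapsto Y'$ is injective.

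Step $i$ changes the weight by $w(\kappa(p_{i-1}))-w(\kappa(p_i))$. This is also true for a step of the second kind, since vacant posts have equal levels. The total change of weight is therefore
\[
\bigl[w(\ell(q))-w(\kappa(q))\bigr]-\bigl[w(\ell(p))-w(\kappa(p))\bigr].
\]
If $p\notin D(\ell)$, choose $q\in D(\ell)$. The change is positive, so no state $(p,Y)$ with $Y$ typical is optimal. Thus $\Pr[M(a)=p]\to0$.

If $p,q\in D(\ell)$, then optimal states are mapped to optimal states. A step of the first kind multiplies the probability by $(1+o(1))\,x^*_{\ell_ip_i}/x^*_{\ell_ip_{i-1}}=(1+o(1))\,z_{p_i}/z_{p_{i-1}}$. For a step of the second kind, $z_{p_i}/z_{p_{i-1}}=1$. Summing over the typical $Y$ gives
\[
\Pr[M(a)=q]\ \ge\ \frac{z_q}{z_p}\,\Pr[M(a)=p]-o(1).
\]
The same holds with $p$ and $q$ exchanged. So the lottery of $a$ tends to $\pi^z_{D(\ell)}$.

\emph{Random lists.} We have proved convergence along every deterministic sequence. It is therefore uniform over all $a$ and all submitted lists with $\|N^n/n-\mu\|\le\delta_n$, for any $\delta_n\to0$. In a game the lists are independent. By Chebyshev's inequality, if $\delta_n\to0$ slowly enough, they satisfy this bound with probability $1-o(1)$, even after one list is replaced. This gives \eqref{eq:limit}. \qed
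\end{proof}

We can now prove the first equivalence. A profile is \emph{$\eta$-mixed} if $\sigma_a(v)_\ell\ge\eta$ for all $a$, $v$ and $\ell$.

\begin{theorem}\label{thm:transfer}
Take any market, any sequence of games, weight vectors $w$ and $w'$, and $\eta>0$. Let $\sigma^n$ be $\eta$-mixed profiles whose list distributions converge, as they always do along a subsequence. Then there are $(\eta/m!)$-mixed profiles $\tau^n$ with the following property. Uniformly in $a$ and $v$, the lottery and the regret of $a$ at $v$ under $w'$ and $\tau^n$ differ by $o(1)$ from those under $w$ and $\sigma^n$.
\end{theorem}

\begin{proof}
Let $\mu$ be the limit of the list distributions, and let $(\kappa,z)$ support it under $w$. Let $\LL^+$ be the set of lists that are not patient. For $s\in\Delta(\LL)$ with all entries at least $\eta$, put
\[
r(s)=\sum_{\ell\in\LL^+}s_\ell\,\pi^z_{D^w(\ell)},\qquad r'=\frac{\eta}{m!}\sum_{\ell\in\LL^+}\pi^z_{D^{w'}(\ell)} .
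\]
By Lemma~\ref{lem:key}, both vectors vanish on the posts of level $1$. For any other post $q$, the list $\ell^q$ gives $r(s)_q\ge\eta\ge r'_q$.

Define $\varphi(s)$ as follows. A patient list $\ell$ keeps its probability $s_\ell$. Each list in $\LL^+$ gets $\eta/m!$, and each list $\ell^q$ gets an additional $r(s)_q-r'_q$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:transfer}
\sum_\ell\varphi(s)_\ell\,\pi^z_{D^{w'}(\ell)}=\sum_\ell s_\ell\,\pi^z_{D^w(\ell)} .
\end{equation}
Summing the coordinates shows that $\varphi(s)\in\Delta(\LL)$. Let $\tau^n_a(v)=\varphi(\sigma^n_a(v))$. As $\varphi$ is affine, the list distributions of $\tau^n$ converge to $\varphi(\mu)$. By \eqref{eq:transfer}, the same pair $(\kappa,z)$ supports $\varphi(\mu)$ under $w'$.

Both $\mu$ and $\varphi(\mu)$ are positive on all lists, so \eqref{eq:limit} holds for all lists under both mechanisms. The lotteries now agree up to $o(1)$ by \eqref{eq:transfer}, and the values of the best responses agree up to $o(1)$ by Corollary~\ref{cor:menu}. \qed
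\end{proof}

\section{Level Equilibria and an Example in Which Everybody Loses}\label{sec:example}

From now on, $F$ has a bounded density on $V$. Let $\Fam$ be a nonempty family of nonempty subsets of $P$, and let $z\in\RR^P_{>0}$. The lotteries $\pi^z_S$ are distinct, so almost every $v$ has a unique \emph{best set} $S(v)\in\Fam$, which maximizes $v\cdot\pi^z_S$. For the remaining $v$ we break ties in a fixed order. Let $\beta^{\Fam}(z)\in\Delta(\Fam)$ be the law of $S(v)$ under $F$, and define the \emph{demand}
\[
d^{\Fam}(z)=\sum_{S\in\Fam}\beta^{\Fam}_S(z)\,\pi^z_S .
\]

\begin{definition}\label{def:level}
A \emph{level equilibrium} of $(F,c)$ is a pair $(\kappa,z)$ such that $\kappa$ is an integer-valued level function and $d^{\Adm(\kappa)}(z)$ clears $(\kappa,z)$. In its \emph{outcome}, $v$ is drawn from $F$ and receives the lottery $\pi^z_{S(v)}$ of its best admissible set. The set of these outcomes is denoted by $\Out(F,c)$.
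\end{definition}

No weights occur in this definition. For integer levels the admissible sets also have a simple form. Call $r\in\{1,\dots,m\}$ a \emph{compulsory} level if exactly $r-1$ posts have level less than $r$.

\begin{lemma}\label{lem:sets}
Let $\kappa$ be an integer-valued level function. A set has the form $\{q:\ell(q)=\kappa(q)\}$ for a patient list $\ell$ if and only if it contains exactly one post of each compulsory level and at most one post of each other level. In particular, every compulsory level contains a post.
\end{lemma}

\begin{proof}
The first $r-1$ posts of a patient list have level less than $r$. So there are always at least $r-1$ such posts. If $r$ is compulsory there are no others, and the post of rank $r$ has level exactly $r$. Two posts of level $r$ cannot both have rank $r$. This proves necessity.

Conversely, given such a set, place each of its posts at the rank equal to its level. Fill the other ranks in increasing order. A rank $r$ that is still empty is not compulsory, so at least $r$ posts have level less than $r$. Only $r-1$ of them stand at earlier ranks, and none stands at a later rank. Place an unused one at rank $r$. \qed
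\end{proof}

An applicant thus has two options. She can take a post of level greater than one for certain. Or she can enter a lottery for a post of level one, and then she must accept the risk of a post from every other compulsory level, however much she dislikes it.

The following example shows how harmful this can be. Recall that in \emph{random serial dictatorship} the applicants are taken in a uniformly random order, and each receives her best post that still has a free place.

\begin{theorem}\label{thm:example}
For every $m\ge3$ there are a distribution $F$ with bounded density and a nonempty open set of capacity vectors $c$ for which $\Out(F,c)$ consists of a single outcome, with the following properties.
\begin{enumerate}
\item For almost every $v$, the limit lottery of random serial dictatorship strictly stochastically dominates the lottery of $v$ in this outcome.
\item More than a fifth of the applicants receive their true last choice. Under random serial dictatorship, everybody receives one of her first three choices.
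\end{enumerate}
\end{theorem}

\begin{proof}
The posts are $p,h,o_1,\dots,o_{m-2}$, with
\[
0.05<c_p<0.06,\qquad 0.40<c_h<0.41,\qquad c_{o_j}>1 .
\]
Consider the box in which $v_p\in[0.99,1]$ and all other utilities lie in $[0,0.01]$. Group $A$ has mass $1/2$ and is uniform on the part of the box where $h$ is the second best post. Group $B$ has mass $1/2$ and is uniform on the part where $h$ is the worst post.

Let $(\kappa,z)$ be a level equilibrium. The posts $o_j$ are vacant, so they have the maximum level and $z_{o_j}=1$. The singleton $\{p\}$ is not admissible, since everybody would choose it. Hence $\kappa(p)=1$. Also, the maximum level exceeds $1$, because for $\kappa\equiv1$ all singletons are admissible. So $p$ is full, and some admissible set yields $p$ with probability at least $c_p$. As $0.99\,c_p>0.01$, every best set contains $p$.

If $\kappa(h)=1$, then no admissible set contains both $p$ and $h$. Then $h$ is vacant without having the maximum level, which is impossible. So $p$ is the only post of level $1$, and level $2$ is compulsory.

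Suppose that $h$ has the maximum level. Then all posts except $p$ have level $2$, and the admissible sets containing $p$ are the pairs $\{p,q\}$ with $q\neq p$. As $z_h\le1$, the pair $\{p,h\}$ yields $p$ at least as often as any other pair. So group $A$ chooses $\{p,h\}$. This contradicts $c_p+c_h<1/2$.

Therefore $\kappa(h)=2$, level $3$ is compulsory, and $\kappa(o_j)=3$ for all $j$. The admissible sets containing $p$ are the triples $\{p,h,o_j\}$. They all give the same probabilities to $p$ and $h$, and both posts are full. So everybody receives $p$ with probability $c_p$, $h$ with probability $c_h$, and otherwise her best post among the $o_j$. Conversely, these levels form a level equilibrium with $z_p=c_p/(1-c_p-c_h)$, $z_h=c_h/(1-c_p-c_h)$ and $z_{o_j}=1$.

Under random serial dictatorship, in the limit, the first fraction $c_p$ of the applicants take $p$. Among the next fraction $2c_h$, the members of $A$ take $h$; note that $c_p+2c_h<1$. Everybody else takes her best $o_j$. The lotteries are as follows.
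\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|ccc}
 & $p$ & $h$ & best $o_j$\\ \hline
level equilibrium, both groups & $c_p$ & $c_h$ & $1-c_p-c_h$\\
serial dictatorship, group $A$ & $c_p$ & $2c_h$ & $1-c_p-2c_h$\\
serial dictatorship, group $B$ & $c_p$ & $0$ & $1-c_p$
\end{tabular}
\end{center}
Both claims follow, since the members of $B$ who receive $h$ in the level equilibrium have mass $c_h/2>1/5$. \qed
\end{proof}

In this market a member of $B$ lists her worst post second. If she listed any $o_j$ second, the authority would assign it to her, and she would lose her chance of $p$.

\section{Equivalence of Equilibria}\label{sec:main}

Theorem~\ref{thm:transfer} requires every list to be used, and an equilibrium need not have this property. In this section we remove the requirement for almost all capacities, and we show that $\Out(F,c)$ is the set of limit outcomes of every mechanism.

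\subsection{Regular Capacities}

Let $\Fam$ be a family as in Section~\ref{sec:example}, and let $U$ be a nonempty proper subset of $P$. For $\zeta\in\RR^{P\setminus U}$, let $z(\zeta)$ have coordinates $e^{\zeta_q}$ outside $U$ and $1$ on $U$. Define
\[
g^{\Fam,U}:\RR^{P\setminus U}\to\RR^{P\setminus U},\qquad g^{\Fam,U}(\zeta)=\bigl(d^{\Fam}_q(z(\zeta))\bigr)_{q\notin U}.
\]

\begin{definition}
The vector $c$ is \emph{regular} for $F$ if the following holds for all $\Fam$ and $U$. Whenever $g^{\Fam,U}(\zeta)=(c_q)_{q\notin U}$, no coordinate of $\zeta$ is zero, and $g^{\Fam,U}$ is differentiable at $\zeta$ with an invertible derivative.
\end{definition}

Regularity does not depend on the mechanism.

\begin{lemma}\label{lem:regular}
If $F$ has a bounded density, then Lebesgue-almost every $c$ is regular.
\end{lemma}

\begin{proof}
Let $z$ and $z'$ range over a compact subset of $\RR^P_{>0}$. Suppose that the best set of $v$ is $S$ at $z$ and $S'\ne S$ at $z'$. Then $v\cdot(\pi^z_S-\pi^z_{S'})\ge0\ge v\cdot(\pi^{z'}_S-\pi^{z'}_{S'})$, and so $|v\cdot(\pi^z_S-\pi^z_{S'})|=O(\|z-z'\|)$. The length of $\pi^z_S-\pi^z_{S'}$ is bounded away from zero. Hence $v$ lies in one of finitely many slabs of width $O(\|z-z'\|)$. As the density is bounded, $\beta^{\Fam}$ and $g^{\Fam,U}$ are locally Lipschitz.

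Let $Z$ consist of the points that have a zero coordinate, or at which $g^{\Fam,U}$ is not differentiable, or at which its derivative is singular. By (F3), the image of $Z$ is a null set. There are finitely many pairs $(\Fam,U)$, and the lemma follows. \qed
\end{proof}

The next lemma says that, for regular capacities, optimizing applicants produce an anchored pair.

\begin{lemma}\label{lem:anchored}
Let $c$ be regular and let $(\kappa,z)$ support $\mu$ under $w$. Suppose that, for some family $\Fam$, the law of $D(\ell)$ under $\mu$ is $\beta^{\Fam}(z)$. Then the pair is anchored.
\end{lemma}

\begin{proof}
Remove from $\Fam$ the sets of mass zero. This does not change the demand at $z$, and $\Fam$ becomes the family of used sets. Let $U$ be the set of vacant posts, and suppose that a component $C$ is disjoint from $U$. By Definition~\ref{def:support}, $z=z(\zeta)$ for a point $\zeta$ with $g^{\Fam,U}(\zeta)=(c_q)_{q\notin U}$.

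Every $S\in\Fam$ lies inside $C$ or outside it. So adding a constant to the coordinates of $\zeta$ in $C$ changes none of the lotteries $\pi^{z(\zeta)}_S$. Thus $g^{\Fam,U}$ is constant on a line through $\zeta$, which contradicts regularity. \qed
\end{proof}

\subsection{From Equilibria to Levels}

\begin{lemma}\label{lem:necessary}
Let $c$ be regular. For every mechanism $w$ and every sequence of games, each approximate equilibrium has a subsequence whose outcomes converge to an element of $\Out(F,c)$.
\end{lemma}

\begin{proof}
Let $\lambda^n$ be the law of $(v_a,\ell_a)$ for a uniformly random applicant $a$. The space $V\times\LL$ is compact, so along a subsequence $\lambda^n$ converges to a measure $\lambda$. Its marginals are $F$ and some $\mu\in\Delta(\LL)$. Let $(\kappa,z)$ support $\mu$.

Let $\LL'$ be a set of lists that contains the support of $\mu$ and on which \eqref{eq:limit} holds. Lists outside the support are submitted with vanishing probability. So the expected regret is at least
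\[
\int\Bigl(\max_{\ell'\in\LL'}\,v\cdot\pi^z_{D(\ell')}-v\cdot\pi^z_{D(\ell)}\Bigr)\,d\lambda^n(v,\ell)-o(1).
\]
The integrand is continuous, and it is nonnegative $\lambda$-almost everywhere. Since the regret tends to zero, we get
\begin{equation}\label{eq:best}
D(\ell)\text{ is the unique best set of }v\text{ in }\{D(\ell'):\ell'\in\LL'\},\quad\lambda\text{-almost surely.}
\end{equation}

We apply \eqref{eq:best} twice. First let $\LL'$ be the support of $\mu$, as Lemma~\ref{lem:limit} allows. Then Lemma~\ref{lem:anchored} shows that the pair is anchored. So \eqref{eq:limit} holds for all lists, and we may take $\LL'=\LL$. By Corollary~\ref{cor:menu}, $D(\ell)$ is almost surely the best admissible set of $v$. Hence $d^{\Adm(\kappa)}(z)=\sum_\ell\mu_\ell\,\pi^z_{D(\ell)}$, and this vector clears $(\kappa,z)$. By \eqref{eq:limit}, the outcomes converge to the one in which $v$ receives $\pi^z_{S(v)}$.

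It remains to show that the levels are integers. Every used set is admissible. So a used set with at least two posts has the form $\{q:\ell(q)=\kappa(q)\}$, and its posts have integer levels. Since the pair is anchored, every full post lies in such a set. If a full post exists, then some vacant post lies in such a set too, and all vacant posts have the same level. If no full post exists, then all posts have the same level, which is $1$ by Lemma~\ref{lem:key}. \qed
\end{proof}

\subsection{From Levels to Equilibria}

For approximate equilibria the converse is short, and the strategy does not depend on the mechanism.

\begin{lemma}\label{lem:universal}
Let $c$ be regular and let $(\kappa,z)$ be a level equilibrium. Let every applicant with utilities $v$ submit $\ell_{S(v)}$, where $S(v)$ is her best admissible set. Then, for every $w$ and every sequence of games, the regrets tend to zero uniformly in $a$ and $v$, and the outcomes converge to the outcome of $(\kappa,z)$.
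\end{lemma}

\begin{proof}
The map $v\mapsto\ell_{S(v)}$ is continuous $F$-almost everywhere. So the law of $(v_a,\ell_a)$ converges to that of $(v,\ell_{S(v)})$ with $v$ drawn from $F$. Let $\mu$ be the limit of the list distributions. As $D^w(\ell_S)=S$, the pair $(\kappa,z)$ supports $\mu$ under every $w$. It is anchored by Lemma~\ref{lem:anchored}. Both claims now follow from Lemma~\ref{lem:limit} and Corollary~\ref{cor:menu}. \qed
\end{proof}

Exact equilibria need more work, because best responses need not map a neighbourhood of a level equilibrium into itself. We get around this by adding a Newton step to the fixed point map.

\begin{lemma}\label{lem:exact}
Let $c$ be regular and let $(\kappa,z^*)$ be a level equilibrium. For every $w$ and every sequence of i.i.d.\ games there are exact symmetric equilibria, one for each sufficiently large game, whose outcomes converge to the outcome of $(\kappa,z^*)$.
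\end{lemma}

\begin{proof}
Let $U$ be the set of vacant posts, and write $z^*=z(\zeta^*)$, $\pi^\zeta=\pi^{z(\zeta)}$ and $\bar c=(c_q)_{q\notin U}$. Put $g=g^{\Adm(\kappa),U}$. Then $g(\zeta^*)=\bar c$, and $J=g'(\zeta^*)$ is invertible by regularity. (If $U=P$, the space $\RR^{P\setminus U}$ is a single point and all conditions on $\zeta$ below are void.)

For $\mu\in\Delta(\LL)$, let $\nu(\mu)$ be the law of $D(\ell)$ under $\mu$. Write $\beta(\zeta)=\beta^{\Adm(\kappa)}(z(\zeta))$, extended by zero to the sets $D(\ell)$ that are not admissible, and put $\nu^*=\beta(\zeta^*)$. Define
\[
\Phi(\nu,\zeta)=\Bigl(\sum_S\nu_S\,\pi^\zeta_S(q)-c_q\Bigr)_{q\notin U},\qquad\text{so that}\quad \Phi(\beta(\zeta),\zeta)=g(\zeta)-\bar c .
\]

\emph{Step 1: the lotteries near $\nu^*$.} The derivative of $\Phi$ in $\zeta$ at $(\nu^*,\zeta^*)$ is the symmetric matrix with quadratic form
\[
\xi\ \longmapsto\ \sum_S\nu^*_S\,\operatorname{Var}_{q\sim\pi^{\zeta^*}_S}(\xi_q),
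\]
where $\xi$ is extended by zero on $U$. The form vanishes only if $\xi$ is constant on every set with $\nu^*_S>0$. By Lemma~\ref{lem:anchored} these sets connect every post to $U$, so then $\xi=0$. Hence the matrix is invertible. The implicit function theorem gives $\rho,r_0>0$ such that, for $\|\nu-\nu^*\|\le\rho$, the equation $\Phi(\nu,\zeta)=0$ has exactly one solution $\hat\zeta(\nu)$ within distance $r_0$ of $\zeta^*$, and $\hat\zeta$ is continuous.

Let $K=\{\mu\in\Delta(\LL):\|\nu(\mu)-\nu^*\|\le\rho\}$. This set is nonempty, compact and convex. If $\rho$ is small enough, then every $\mu\in K$ is supported by the pair $(\kappa,z(\hat\zeta(\nu(\mu))))$, and this pair is anchored. Indeed, the posts outside $U$ stay full because $\Phi=0$, and the posts in $U$ stay vacant. A post outside $U$ with the maximum level has $\zeta^*_q<0$ by regularity, and this inequality persists. Finally, the sets with $\nu^*_S>0$ stay used.

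Let $T^\mu_n(\ell)$ be the lottery of an applicant who submits $\ell$ when the other $n-1$ lists are drawn independently from $\mu$. It is a polynomial in $\mu$. Put
\[
E^\mu_n(\ell)=T^\mu_n(\ell)-\pi^{\hat\zeta(\nu(\mu))}_{D(\ell)} .
\]
Lemma~\ref{lem:limit}, applied to convergent sequences in $K$, shows that $E^\mu_n\to0$ uniformly on $K$.

\emph{Step 2: a fixed point.} Choose a closed ball $B$ around $\zeta^*$, of radius $r\in(0,r_0]$, such that for all $\zeta\in B$
\begin{equation}\label{eq:ball}
\|\beta(\zeta)-\nu^*\|\le\rho/2,\qquad \bigl\|\zeta-J^{-1}(g(\zeta)-\bar c)-\zeta^*\bigr\|\le\tfrac12\|\zeta-\zeta^*\| .
\end{equation}
This is possible because $\beta$ is continuous and $g$ is differentiable at $\zeta^*$. For $(\mu,\zeta)\in K\times B$, define the table $R^{\mu,\zeta}_n(\ell)=\pi^\zeta_{D(\ell)}+E^\mu_n(\ell)$.

By Corollary~\ref{cor:menu}, every $\mu'\in\BR(\ell\mapsto\pi^\zeta_{D(\ell)})$ has $\nu(\mu')=\beta(\zeta)$. Since $\BR$ has a closed graph and $K\times B$ is compact, it follows that
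\begin{equation}\label{eq:br}
\nu(\mu')=\beta(\zeta)+o(1)\quad\text{for all }\mu'\in\BR(R^{\mu,\zeta}_n),
\end{equation}
uniformly on $K\times B$. Let $\operatorname{proj}_B$ be the nearest-point projection onto $B$. By \eqref{eq:ball} and \eqref{eq:br}, for large $n$ the correspondence
\[
(\mu,\zeta)\ \longmapsto\ \BR(R^{\mu,\zeta}_n)\times\Bigl\{\operatorname{proj}_B\bigl(\zeta-J^{-1}\Phi(\nu(\mu),\zeta)\bigr)\Bigr\}
\]
maps $K\times B$ into itself. It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\mu^n,\zeta^n)$.

\emph{Step 3: the fixed point is an equilibrium.} By \eqref{eq:br},
\[
\Phi(\nu(\mu^n),\zeta^n)=g(\zeta^n)-\bar c+o(1).
\]
So, by \eqref{eq:ball}, the point being projected lies within $r/2+o(1)$ of $\zeta^*$. For large $n$ it lies in $B$, and the fixed point equation gives $\Phi(\nu(\mu^n),\zeta^n)=0$. By uniqueness, $\zeta^n=\hat\zeta(\nu(\mu^n))$. Therefore $R^{\mu^n,\zeta^n}_n=T^{\mu^n}_n$ and $\mu^n\in\BR(T^{\mu^n}_n)$. A strategy that witnesses this inclusion is an exact symmetric equilibrium.

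We also get $g(\zeta^n)\to\bar c$, so $\zeta^n\to\zeta^*$ by \eqref{eq:ball}. Hence $T^{\mu^n}_n(\ell)\to\pi^{z^*}_{D(\ell)}$ for every $\ell$. For almost every $v$ the best of these limit lotteries is unique, so the equilibrium lottery of $v$ converges to $\pi^{z^*}_{S(v)}$. \qed
\end{proof}

We collect these lemmas in the main theorem.

\begin{theorem}\label{thm:main}
Let $(F,c)$ be a market in which $F$ has a bounded density and $c$ is regular; for given $F$, almost every $c$ is regular. Then $\Out(F,c)$ is nonempty, and the following hold for every weight vector $w$.
\begin{enumerate}
\item In every sequence of games, every limit point of the outcomes of an approximate equilibrium belongs to $\Out(F,c)$. In particular this applies to exact equilibria, symmetric or not.
\item In every sequence of games, every element of $\Out(F,c)$ is the limit of the outcomes of an approximate equilibrium. All applicants use the same pure strategy, which depends on neither $w$ nor $n$.
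\item In every sequence of i.i.d.\ games, every element of $\Out(F,c)$ is the limit of the outcomes of exact symmetric equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
Almost every $c$ is regular by Lemma~\ref{lem:regular}. The three statements follow from Lemmas~\ref{lem:necessary}, \ref{lem:universal} and~\ref{lem:exact}. By Kakutani's theorem, $\mu\mapsto\BR(T^\mu_n)$ has a fixed point in $\Delta(\LL)$. So every i.i.d.\ game has an equilibrium, and Lemma~\ref{lem:necessary} shows that $\Out(F,c)$ is nonempty. \qed
\end{proof}

By Lemma~\ref{lem:weights}, the rank-maximal, rank-minimizing and fair mechanisms thus have the same limit outcomes in these markets. In particular they have the same limit distributions of true ranks. For regular capacities in the open set of Theorem~\ref{thm:example}, all equilibria of all rank-value mechanisms converge to the outcome described there.

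\section{Nash Welfare of Equilibria}\label{sec:welfare}

Theorem~\ref{thm:example} shows that an equilibrium can be very poor in terms of ranks. In terms of utilities the loss is bounded. An \emph{allocation} is a measurable map $x:V\to\Delta(P)$ with $\int x\,dF\le c$. Its \emph{Nash welfare} is the geometric mean of the utilities, $\exp\int\log(v\cdot x(v))\,dF$. For a level equilibrium, write $u(v)=v\cdot\pi^z_{S(v)}$. This is positive almost everywhere.

\subsection{Guarantee}

\begin{theorem}\label{thm:welfare}
Let $F$ have a bounded density. For every level equilibrium and every allocation $x$,
\[
\int\frac{v\cdot x(v)}{u(v)}\,dF\le2 .
\]
Consequently, the Nash welfare of the level equilibrium is at least half of that of $x$.
\end{theorem}

\begin{proof}
If $\kappa\equiv1$, then all singletons are admissible and the integrand is at most $1$. Otherwise every post $p$ of level $1$ is full. Let $\gamma_p$ be the mass of the applicants whose best set contains $p$. By Lemma~\ref{lem:key}, these masses sum to at most $1$.

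The applicants counted by $\gamma_p$ receive all of $p$. So some admissible set yields $p$ with probability at least $c_p/\gamma_p$. Anybody can choose this set, which gives $v_p/u(v)\le\gamma_p/c_p$. If $\kappa(q)>1$, then $\{q\}$ is admissible and $v_q/u(v)\le1$. Hence
\[
\int\frac{v\cdot x(v)}{u(v)}\,dF\ \le\sum_{\kappa(p)=1}\frac{\gamma_p}{c_p}\int x_p\,dF+\sum_{\kappa(q)>1}\int x_q\,dF\ \le\ 1+1 .
\]
By Jensen's inequality, $\int\log\bigl(v\cdot x(v)/u(v)\bigr)\,dF\le\log2$. \qed
\end{proof}

\subsection{Tightness}

The factor two can be lost by all applicants at the same time.

\begin{theorem}\label{thm:tight}
For every $\varepsilon>0$ there are a market with a bounded density and regular capacities, a level equilibrium and an allocation $x$ such that $v\cdot x(v)\ge(2-\varepsilon)\,u(v)$ for almost every $v$.
\end{theorem}

\begin{proof}
Let $k\ge4$ and $\delta=1/k$. The posts are $p,q_1,\dots,q_k,o$, with $c_p=\delta$, $c_{q_j}=\delta(1-2\delta)$ and $c_o=1$. There are $k$ groups of mass $\delta$. Group $j$ is uniform on the box
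\[
v_p\in[1-\delta,1],\qquad v_{q_j}\in[\delta(1-3\delta),\,\delta(1-2\delta)],\qquad v_q\in[0,\delta^2]\ \text{ for all other }q .
\]
Give the posts the levels $1,\dots,k+2$ in the order listed. There is only one patient list, so the admissible sets are $P$ and the singletons other than $\{p\}$. Choose $z$ with $z_o=1$ and $\pi^z_P(q)=c_q$ for all $q\ne o$. The set $P$ is worth at least $\delta(1-\delta)$ to everybody, and an admissible singleton is worth at most $\delta(1-2\delta)$. So everybody chooses $P$, and $(\kappa,z)$ is a level equilibrium. In it, $u(v)\le\delta+2\delta^2$.

Let $x$ give a member of group $j$ the post $p$ with probability $c_p$, the post $q_j$ with probability $kc_{q_j}=1-2\delta$, and otherwise $o$. This is an allocation, and
\[
v\cdot x(v)\ \ge\ \delta(1-\delta)+\delta(1-2\delta)(1-3\delta)\ \ge\ \delta(2-6\delta).
\]
The ratio $v\cdot x(v)/u(v)$ is at least $(2-6\delta)/(1+2\delta)$, which exceeds $2-\varepsilon$ for large $k$. This strict inequality and the strict preference for $P$ survive a small change of $c$, with $z$ and $x$ changed accordingly. By Lemma~\ref{lem:regular} we may therefore take $c$ regular. \qed
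\end{proof}

By Theorem~\ref{thm:main}, the outcome in this proof is a limit of exact equilibria of the i.i.d.\ games for every choice of weights. So, over markets with a bounded density, regular capacities and any number of posts, the limit price of anarchy for Nash welfare is exactly $2$, whichever rank-value mechanism is used.

\end{document}
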